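# A Square-Root Law for Episodic Linear-Quadratic Regret under Row-Sparse Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse dynamics can be estimated from few interactions, but an agent is charged only for the errors that reach its cost. For episodic continuous-time linear-quadratic control of a $d$-dimensional system with at most $s$ nonzeros per row, Kirschstein (2026) bounds the regret of the LASSO-based algorithm SAMBL by $ds$, up to logarithms. We determine how far this factor can be lowered. We consider continuously observed systems that have bounded operator norm and satisfy a quantitative self-exploration condition. The state cost satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q^4\le k$, which covers rank $k$. For $s\ge2$ and $M\ge ds$, the minimax expected regret of this class over episodes $M+1,\dots,2M$ is
$$\min\{s\sqrt{dk},\ dk\},$$
up to a factor $O(\log d)$. The upper bound needs no restricted eigenvalue assumption and has no separate transient term. For $k\le d/2$ we also construct a system on which every deterministic tuning of SAMBL has expected regret $\Omega(d\min\{s,k\}\log M)$ as $M\to\infty$. With one input, one penalised output and $s=2$, SAMBL therefore pays order $d$, as least squares does, where order $\sqrt d\log d$ is achievable.

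# 1 Introduction

## 1.1 Controlling Aggregates of a Large System

Large systems are often judged by a few aggregates, such as the total load in each region of a network. The dynamics are then high-dimensional and sparse, while the state cost has low rank. Every state variable may contribute to an aggregate, so no row of the dynamics can be discarded.

Kirschstein (2026) studies row-sparse dynamics in the episodic linear-quadratic (LQ) setting. That thesis proposes SAMBL, which fits each row by the LASSO and plans as if the fit were exact. Under a restricted eigenvalue assumption and regularity conditions, its regret bound is $O(ds\log(dM/\delta)\log M)$ with probability $1-\delta$. Comparing Frobenius-norm guarantees gives a speedup of order $(d+p)/(s\log(d+p))$ over least squares, where $p$ is the number of inputs. The thesis contains no regret lower bound. We ask whether $ds$ is the right factor, and whether fitting each row by the LASSO attains the right factor.

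## 1.2 The Source of the Square Root

The following heuristic guides the proofs. Suppose that one input steers the sum of the states, divided by $\sqrt d$, and that only this aggregate is penalised. The optimal gain then depends on the *column* sums of the drift matrix, divided by $\sqrt d$.

**Least squares pays for empty columns.** After $m$ episodes it estimates each normalised sum with variance of order $1/m$. The total is $d/m$.

**The LASSO pays for full columns.** It removes most of this noise by shrinking each entry by about $m^{-1/2}$. Row sparsity permits a full column, and there the biases add up to a squared error of $d/m$.

**The hardest columns lie in between.** Take a column with $\sqrt d$ entries of size $m^{-1/2}$ at unknown positions. Its normalised sum is as large as the noise and cannot be resolved. Row sparsity permits $s\sqrt d$ such columns, which suggests the rate $s\sqrt d/m$.

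## 1.3 Related Work

Three lines of research bear on the question. We compare them by how their guarantees depend on the dimension.

### 1.3.1 Regret in Linear-Quadratic Control

Basei et al. (2022) show that finite-horizon optimal gains are self-exploring. They obtain regret $O(\log M\log\log M)$ without tracking the dimension. Mania et al. (2019) prove that the excess cost of certainty equivalence is quadratic in the parameter error. For average-cost problems, Simchowitz & Foster (2020) determine the dense rate, and Ibrahimi et al. (2012) obtain regret linear in $d$ under row sparsity.

Weaker dependence on $d$ is known when the transitions have low rank (Wang & Yang, 2020), when the noise has low effective dimension (Perdomo et al., 2021), or when few state variables are relevant (Efroni et al., 2021). We assume none of these.

### 1.3.2 Functionals of Sparse Parameters

In Frobenius norm, the rows of a row-sparse matrix can be estimated separately without loss (Klopp & Tsybakov, 2015). Sums behave differently. Sparsity stops helping to estimate the sum of $b$ Gaussian means once $\sqrt b$ of them are nonzero (Cai & Low, 2004; Collier et al., 2017). Our minimax lower bound uses this known threshold, and packs as many threshold instances as possible into one row-sparse system.

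Collier & Dalalyan (2017) estimate a sum of vectors of which most vanish, and find that thresholding whole vectors improves on thresholding entries. The LASSO is known to lose a logarithm in sequential estimation (Liu & Song, 2025) and a polynomial factor under ill-conditioned designs (Pathak & Ma, 2024). In our example it loses a polynomial factor under a well-conditioned design.

### 1.3.3 Cost-Aware and Online Estimation

Weighting model errors by the value function is the idea of value-aware model learning (Farahmand et al., 2017; see also Wagenmaker et al., 2021). Our update is the exponentiated gradient method of Kivinen & Warmuth (1997). Restarting such methods on shrinking balls is a device used by Agarwal et al. (2012) and Gaillard & Wintenberger (2017). Boveiri & Mohajerin Esfahani (2026) use mirror descent for adaptive control with sparse matched uncertainty, and bound a cumulative prediction loss. We combine these tools with a weight that changes with the agent's own Riccati solution.

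## 1.4 Contributions and Outline

Section 2 collects the background. The results hold for the class defined in Section 3.1.

- **A cost-aware algorithm (Sections 3 and 4).** CAMBL (*Cost-Aware Model-Based Learning*) has expected regret $O(s\sqrt{dk}\,\log d\,\log 2M)$ for every $M$.
- **A matching lower bound (Section 5.2).** For $s\ge2$ and $M\ge ds$, every agent pays $\Omega(\min\{s\sqrt{dk},dk\})$ over episodes $M+1,\dots,2M$ in the worst case. In particular, the factor $ds$ is optimal for $Q=I$, $p=\lfloor d/2\rfloor$ and $2\le s\le d$.
- **A lower bound for SAMBL (Section 5.3).** For $s\ge 2$ and $k\le d/2$, one fixed system forces asymptotic expected regret $\Omega(d\min\{s,k\}\log M)$ for every deterministic tuning.

# 2 Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product.

## 2.1 The Linear-Quadratic Regulator

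We set the horizon, the noise level and the control cost to one. The state $x\in\mathbb R^d$ and input $u\in\mathbb R^p$ obey
$$\mathrm dx=(A_\star x+B_\star u)\,\mathrm dt+\mathrm dw,\qquad x(0)\sim\mathcal N(0,I_d),\qquad t\in[0,1],\tag{2.1}$$
with cost $J=\mathbb E\int_0^1(x^\top Qx+|u|^2)\,\mathrm dt$. For a candidate $\Theta=[A\ B]$, define $P_\Theta$ and $K_\Theta$ by
$$-\dot P_\Theta=A^\top P_\Theta+P_\Theta A-P_\Theta BB^\top P_\Theta+Q,\qquad P_\Theta(1)=0,\qquad K_\Theta=-B^\top P_\Theta .\tag{2.2}$$
The solution is unique and smooth in $(\Theta,t)$. A star marks objects belonging to $\Theta_\star=[A_\star\ B_\star]$. Completing the square (Yong & Zhou, 1999, Chapter 6) gives, for every adapted input,
$$J-J_\star=\mathbb E\int_0^1|u(t)-K_\star(t)x(t)|^2\,\mathrm dt.\tag{2.3}$$

Comparison with the zero input gives $0\preceq P_\Theta(t)\preceq\int_0^1e^{\tau A^\top}Qe^{\tau A}\,\mathrm d\tau$. Suppose that $\|\Theta\|\le L$ and $0\preceq Q\preceq I$. Then (2.2) and the triangle inequality for the Schatten 4-norm give
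$$\|P_\Theta\|+\|\dot P_\Theta\|+\|\ddot P_\Theta\|\le C(L),\qquad \operatorname{tr}P_\Theta^4\le e^{8L}\operatorname{tr}Q^4.\tag{2.4}$$

## 2.2 Statistical Tools

**Lemma B.1** (LASSO; Bickel et al., 2009; Kirschstein, 2026, Lemma 3). *Let $\theta_\star$ be $s$-sparse, $G\succeq0$ and $\lambda>0$. Let $\hat\theta$ minimise $\frac12(\theta-\theta_\star)^\top G(\theta-\theta_\star)-\zeta^\top\theta+\lambda\|\theta\|_1$. Suppose that $\|\zeta\|_\infty\le\lambda/2$, and that $v^\top Gv\ge\kappa_0|v|^2$ whenever $\|v\|_1\le4\sqrt s\,|v|$. Then $\|\hat\theta-\theta_\star\|_1\le12s\lambda/\kappa_0$.*

**Lemma B.2** (Bernstein; Wainwright, 2019, Theorems 2.13 and 2.19). *Let $(X_m)$ be adapted, with $\mathbb E[e^{|X_m|/\nu}\mid\mathcal F_{m-1}]\le3$. For some $c_\nu>0$ and all $\varepsilon>0$,*
$$\mathbb P\Big(\Big|\frac1n\sum_{m\le n}\big(X_m-\mathbb E[X_m\mid\mathcal F_{m-1}]\big)\Big|>\varepsilon\Big)\le2e^{-c_\nu n\min\{\varepsilon,\varepsilon^2\}}.$$

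**Lemma B.3** (Nets; Vershynin, 2018, Chapter 4). *The unit sphere of $\mathbb R^j$ has a $1/4$-net of at most $9^j$ points. The operator norm of a matrix is at most twice the maximum of its bilinear form over a pair of such nets.*

**Lemma B.4** (Entropic projection; Csiszár, 1975). *Let $\mathcal W$ be a closed convex set of probability vectors, and let $W$ minimise $\mathrm{KL}(\cdot\|V)$ over $\mathcal W$ with finite value. Then $\mathrm{KL}(W'\|W)\le\mathrm{KL}(W'\|V)$ for all $W'\in\mathcal W$.*

After rescaling, Lemma B.4 also covers matrices whose rows are probability vectors, with $\mathrm{KL}$ summed over rows.

# 3 Method

We state the problem (Section 3.1) and the algorithm (Section 3.2). We then show that the algorithm's own data identify the system (Section 3.3).

## 3.1 Problem Formulation

Fix $L\ge2$ and $0<\gamma\le1$. The symbols $c,C$ denote positive constants that depend only on these two numbers. Let $d\ge2$, $1\le k\le d$ and $1\le s\le2d$ be integers.

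**Assumption 1** (Sparse bounded dynamics). Each row $\theta_{\star,i}$ of $\Theta_\star$ has at most $s$ nonzeros, and $\|\Theta_\star\|\le L$.

**Assumption 2** (Effective rank of the cost). $0\preceq Q\preceq I$ and $\operatorname{tr}Q^4\le k$.

**Assumption 3** (Self-exploration). $|QB_\star v|\ge\gamma|v|$ for all $v\in\mathbb R^p$.

Assumption 3 quantifies the condition $B_\star^\top QB_\star\succ0$ in Kirschstein (2026, Section 3.3). It forces $Q$ to have $p$ eigenvalues of at least $\gamma/L$. Hence
$$p\le\min\{d,Ck\},\qquad q:=d+p\le2d.\tag{3.1}$$
In particular, $s=2d$ imposes no sparsity.

**Agents.** Each episode restarts (2.1) with a fresh initial state and fresh noise. The agent knows $Q,d,p,s,k,L,\gamma$ and observes the state continuously. Its input is a non-anticipative function of its observations and an independent random seed. We require the closed loop to have a pathwise unique strong solution for each system in the class.

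**Regret.** Let $\mathcal F_m$ be the history after $m$ episodes. Let $r_m$ be the expected cost of episode $m$ given $\mathcal F_{m-1}$, minus $J_\star$, and put $R_M=\sum_{m\le M}r_m$. We measure the coefficient of logarithmic regret by the cost of one doubling:
$$\mathcal R_M(d,k,s):=\sup_{p,Q}\ \inf_{\text{agent}}\ \sup_{\Theta_\star}\ \mathbb E[R_{2M}-R_M].$$
The suprema run over all instances satisfying Assumptions 1–3.

## 3.2 The CAMBL Algorithm

**Row-wise LASSO.** With $z=(x,u)\in\mathbb R^q$, the Gram matrix and score after $n$ episodes are
$$G_n=\frac1n\sum_{m\le n}\int_0^1zz^\top\mathrm dt,\qquad S_n=\frac1n\sum_{m\le n}\int_0^1\mathrm dw\,z^\top .$$
Here the $m$-th integral is taken along episode $m$. The estimate $\hat\Theta_n$ has rows
$$\hat\theta_{n,i}\in\arg\min_\theta\ \frac12\theta^\top G_n\theta-\frac1n\sum_{m\le n}\int_0^1\theta^\top z\,\mathrm dx_i+\lambda_n\|\theta\|_1.\tag{3.2}$$
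This is the continuous-observation form of the SAMBL estimator. It satisfies
$$(\hat\Theta_n-\Theta_\star)G_n=S_n-\lambda_nZ_n\tag{3.3}$$
for a subgradient matrix $Z_n$ with entries in $[-1,1]$.

**Confidence region.** We use the LASSO only to confine each row to an $\ell_1$ ball. Let $W=[W^+\ W^-]\in\mathbb R^{d\times2q}$ have probability vectors as rows, and put
$$\Theta(W)=\hat\Theta_n+\rho_n(W^+-W^-),\qquad\mathcal W_n=\{W:\|\Theta(W)\|\le L\}.$$
The set $\mathcal W_n$ is compact and convex.

**Lifted gain.** Given $\Theta$, fix a singular value decomposition $QB=\sum_{j\le p}\sigma_jl_jv_j^\top$ by a measurable rule. Define
$$N_\Theta=\sum_{j\le p}(\gamma-\sigma_j)_+\,v_jl_j^\top,\qquad\bar K_\Theta(t)=K_\Theta(t)-(1-t)N_\Theta .$$
The correction vanishes whenever $\Theta$ satisfies Assumption 3.

**Cost-aware weight.** Put
$$H_\Theta=Q^2+\int_0^1P_\Theta(t)^2\,\mathrm dt.$$
By (2.4), $\|H_\Theta\|_F^2\le Ck$ whenever $\|\Theta\|\le L$.

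**Parameters.** With $\kappa$ from Lemma 1 and $C_\lambda$ from Lemma 2, set
$$\lambda_n=C_\lambda\sqrt{\frac{\log d}n},\qquad\rho_n=\frac{24s\lambda_n}\kappa,\qquad\eta_n=\sqrt{\frac{d\log d}{nk}}.$$
Let $\Pi$ clip the singular values of a matrix at $L$, and let $[y]$ clip a number to $[-1,1]$.

> **Algorithm 1** (CAMBL). Episode $m$ plays $u=\bar K_{\Theta_m}(t)x$. Set $\Theta_1=0$. For $n=1,2,4,\dots$, choose the models of the batch $m=n+1,\dots,2n$ as follows.
>
> 1. Compute $\hat\Theta_n$. If $\mathcal W_n$ is empty, use $\Theta_m=\Pi(\hat\Theta_n)$ throughout the batch.
> 2. Otherwise let $V_{n+1}$ have uniform rows, and for each $m$ in the batch:
>    - set $W_m=\arg\min_{W\in\mathcal W_n}\mathrm{KL}(W\|V_m)$ and $\Theta_m=\Theta(W_m)$;
>    - run the episode and compute $\Psi_m=H_{\Theta_m}\int_0^1(\Theta_mz\,\mathrm dt-\mathrm dx)\,z^\top$;
>    - set $(V_{m+1}^\pm)_{ij}\propto(W_m^\pm)_{ij}\exp\big(\mp[\eta_n(\Psi_m)_{ij}]\big)$, normalising each row.

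An episode requires one convex program, one Riccati solve and one singular value decomposition. The factor $H_{\Theta_m}$ lets each row respond to the residuals of the other rows.

The *dense variant* of the algorithm sets $\lambda_n=0$ and always uses $\Theta_m=\Pi(\hat\Theta_n)$.

## 3.3 Identifiability under the Lifted Gain

The next lemma makes the self-exploration property of Basei et al. (2022) independent of the dimension. It holds for every bounded model, however inaccurate, so no exploration episodes are needed.

**Lemma 1** (Uniform self-exploration). *Let Assumptions 1–3 hold and $\|\Theta\|\le L$. Under $\bar K_\Theta$, the process $z$ is centred Gaussian. There is $\kappa=\kappa(L,\gamma)>0$ such that*
$$\mathbb E\,x(t)x(t)^\top\succeq cI,\qquad\mathbb E\,z(t)z(t)^\top\preceq CI,\qquad\Sigma_\Theta:=\mathbb E\int_0^1zz^\top\mathrm dt\succeq\kappa I.$$

*Proof.* By (2.4), the gain and the closed-loop matrix are bounded by $C$. So are the transition matrix and its inverse. As $x(0)\sim\mathcal N(0,I)$, the first two bounds follow.

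For $v=(v_A,v_B)$ put $\varphi(\tau)=v_A+\bar K_\Theta(1-\tau)^\top v_B$. Then $v^\top\Sigma_\Theta v\ge c\int_0^1|\varphi|^2$. At the end of the episode,
$$\bar K_\Theta(1)=0,\qquad\dot{\bar K}_\Theta(1)=B^\top Q+N_\Theta=\sum_j\max\{\sigma_j,\gamma\}\,v_jl_j^\top.$$
Hence $|\varphi(\tau)-v_A+\tau v'|\le C'\tau^2|v_B|$ for a vector $v'$ with $|v'|\ge\gamma|v_B|$ and a constant $C'\ge1$. For any $\tau_0>0$,
$$\frac1{\tau_0}\int_0^{\tau_0}|v_A-\tau v'|^2\mathrm d\tau=|v_A|^2-\tau_0v_A^\top v'+\frac{\tau_0^2}3|v'|^2\ge\frac{|v_A|^2+\tau_0^2\gamma^2|v_B|^2}{16}.$$
Take $\tau_0=\gamma/(8C')$. On $[0,\tau_0]$ the remainder is at most $\tau_0\gamma|v_B|/8$. The triangle inequality in $L^2$ gives $\int_0^{\tau_0}|\varphi|^2\ge\tau_0(|v_A|^2+\tau_0^2\gamma^2|v_B|^2)/64$. ∎

# 4 Regret Analysis

We bound a weighted estimation error (Section 4.1), show that it controls the per-episode regret (Section 4.2), and sum over episodes (Section 4.3). Assumptions 1–3 are in force throughout. We write $\Delta_m=\Theta_m-\Theta_\star$. Both variants of the algorithm keep $\|\Theta_m\|\le L$.

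## 4.1 Bounding the Estimation Error

The first step is a standard concentration argument. Define the events
$$\mathcal E_n=\Big\{\max_i\|\hat\theta_{n,i}-\theta_{\star,i}\|_1\le\rho_n\Big\},\qquad\mathcal G_n=\Big\{G_n\succeq\frac\kappa2I\Big\}.$$

**Lemma 2** (Concentration). *There are constants $C_\lambda,C_1$, depending only on $L,\gamma$, such that:*

*(i) For CAMBL and $n\ge C_1s\log d$, we have $\mathbb P(\mathcal E_n^c)\le Cd^{-10}$.*

*(ii) For both variants and $n\ge C_1d$, we have $\mathbb P(\mathcal G_n^c)\le2e^{-cn}$ and $\mathbb E\|S_n\|^4\le C(d/n)^2$.*

*Proof.* Fix unit vectors $v,v'\in\mathbb R^q$ and $l\in\mathbb R^d$, and condition on the past. By Lemma 1 and Jensen's inequality, $\mathbb E\exp(c\int(v^\top z)^2\mathrm dt)\le2$ for small $c$. For $X=\int v^\top z\,\mathrm d(l^\top w)$, Cauchy–Schwarz and the exponential supermartingale give
$$\mathbb Ee^{\pm yX}\le\Big(\mathbb E\exp\Big(2y^2\int(v^\top z)^2\mathrm dt\Big)\Big)^{1/2}.$$
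So Lemma B.2 applies to $X$ and to $\int(v^\top z)(v'^\top z)\,\mathrm dt$. With $\bar\Sigma=\frac1n\sum_{m\le n}\Sigma_{\Theta_m}\succeq\kappa I$, it gives
$$\max\Big\{\mathbb P\big(|v^\top(G_n-\bar\Sigma)v'|>\varepsilon\big),\ \mathbb P\big(|l^\top S_nv|>\varepsilon\big)\Big\}\le2e^{-cn\min\{\varepsilon,\varepsilon^2\}}.\tag{4.1}$$

*Part (i).* Choose $C_\lambda$ large, and then $C_1$ large. A union bound over the $dq$ entries gives $\max_{ij}|(S_n)_{ij}|\le\lambda_n/2$, except with probability $Cd^{-10}$.

Next apply Lemma B.3 to every pair of supports of size $\min\{s,q\}$. Except with probability $2(9q)^{2s}e^{-cn}\le Cd^{-10}$, all $s$-sparse $v,v'$ satisfy
$$|v^\top(G_n-\bar\Sigma)v'|\le\frac\kappa{50}|v||v'|.$$
Let $\|v\|_1\le4\sqrt s|v|$. Split $v$ into pieces $v^{(j)}$ of $s$ coordinates, in order of decreasing magnitude. Then $\sum_j|v^{(j)}|\le|v|+\|v\|_1/\sqrt s\le5|v|$, so $v^\top G_nv\ge\frac\kappa2|v|^2$. Lemma B.1 now gives $\mathcal E_n$.

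*Part (ii).* Lemma B.3 and (4.1) give $\mathbb P(\mathcal G_n^c)\le2\cdot9^{2q}e^{-cn}$. For $y\ge1$ and $n\ge d$ they also give
$$\mathbb P\big(\|S_n\|>2y\sqrt{d/n}\big)\le2\cdot9^{3d}e^{-cyd}.$$
Take $C_1$ large and integrate this tail. ∎

Summing row-wise errors would cost a factor $d$. The online step replaces that factor by $\sqrt{dk}$.

**Proposition 1** (Weighted estimation error). *For CAMBL, on the event $\mathcal E_n$,*
$$\mathbb E\Big[\sum_{m=n+1}^{2n}\operatorname{tr}\big(\Delta_m^\top H_{\Theta_m}\Delta_m\big)\Bigm|\mathcal F_n\Big]\le Cs\sqrt{dk}\,\log d.$$

*Proof.* On $\mathcal E_n$ there is an $\mathcal F_n$-measurable $W_\star\in\mathcal W_n$ with $\Theta(W_\star)=\Theta_\star$. To obtain it, take the positive and negative parts of $(\Theta_\star-\hat\Theta_n)/\rho_n$. In each row, split the remaining mass equally between the two signs of one coordinate.

*Potential.* Let $\psi_m=\eta_n[\,\Psi_m\ \ {-\Psi_m}\,]\in\mathbb R^{d\times 2q}$. Write $\bar\psi_m$ for its entrywise clipping and $\psi_m^2$ for its entrywise square. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
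$$\begin{aligned}\mathrm{KL}(W_\star\|V_{m+1})-\mathrm{KL}(W_\star\|W_m)&=\langle W_\star,\bar\psi_m\rangle+\sum_i\log\sum_j(W_m)_{ij}e^{-(\bar\psi_m)_{ij}}\\&\le\langle W_\star-W_m,\bar\psi_m\rangle+\langle W_m,\psi_m^2\rangle.\end{aligned}$$
Lemma B.4 gives $\mathrm{KL}(W_\star\|W_m)\le\mathrm{KL}(W_\star\|V_m)$. We also have $|y-[y]|\le y^2$ and $\mathrm{KL}(W_\star\|V_{n+1})\le d\log2q$. Summing over the batch yields
$$\frac{\eta_n}{\rho_n}\sum_m\langle\Psi_m,\Delta_m\rangle=\sum_m\langle W_m-W_\star,\psi_m\rangle\le d\log2q+\sum_m\langle2W_m+W_\star,\psi_m^2\rangle.\tag{4.2}$$

*Mean.* Write $H=H_{\Theta_m}$. Then $\Psi_m=H\Delta_m\int zz^\top\mathrm dt-H\int\mathrm dw\,z^\top$. By Lemma 1,
$$\mathbb E[\langle\Psi_m,\Delta_m\rangle\mid\mathcal F_{m-1}]=\operatorname{tr}(\Sigma_{\Theta_m}\Delta_m^\top H\Delta_m)\ge\kappa\operatorname{tr}(\Delta_m^\top H\Delta_m).$$

*Second moment.* With $e_i$ the $i$-th basis vector,
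$$(\Psi_m)_{ij}=\int(\Delta_m^\top He_i)^\top z\;z_j\,\mathrm dt-\int z_j\,\mathrm d\big((He_i)^\top w\big).$$
Gaussian fourth moments, the Itô isometry and $\|\Delta_m\|\le2L$ give $\mathbb E[(\Psi_m)_{ij}^2\mid\mathcal F_{m-1}]\le C|He_i|^2$. Each row of $2W_m+W_\star$ sums to three. Each term of the last sum in (4.2) therefore has conditional mean at most $C\eta_n^2\|H\|_F^2\le C\eta_n^2k$.

Taking expectations in (4.2) bounds the quantity in the proposition by
$$\frac{\rho_n}\kappa\Big(\frac{d\log2q}{\eta_n}+C\eta_nnk\Big)\le C\rho_n\sqrt{ndk\log d}\le Cs\sqrt{dk}\log d.\qquad∎$$

## 4.2 Bounding the Per-Episode Regret

The weight in Proposition 1 comes from the agent's model. The next bound uses the same weight and holds globally, so the model need not enter a basin around $\Theta_\star$.

**Proposition 2** (Global weighted perturbation). *Let $\|\Theta\|\le L$ and $\Delta=\Theta-\Theta_\star$. The excess cost of $\bar K_\Theta$ on the true system is at most*
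$$C\min\big\{\operatorname{tr}(\Delta^\top H_\Theta\Delta),\ p\|\Delta\|^2\big\}.$$
*In particular, it is at most $Cp$.*

*Proof.* By (2.3) and Lemma 1, the excess cost is at most $C\int_0^1\|\bar K_\Theta-K_\star\|_F^2\,\mathrm dt$. Write $P=P_\Theta$, $D=P-P_\star$ and $\Delta=[\Delta_A\ \Delta_B]$. Subtracting the two Riccati equations gives $D(1)=0$ and
$$\begin{aligned}-\dot D={}&A_\star^\top D+DA_\star-DB_\star B_\star^\top P-P_\star B_\star B_\star^\top D\\&+\Delta_A^\top P+P\Delta_A-P\Delta_BB^\top P-PB_\star\Delta_B^\top P.\end{aligned}$$
Every term in the second line contains a block of $P\Delta$ or its transpose. By (2.4) and Grönwall's inequality,
$$\sup_t\|D(t)\|_F\le C\int_0^1\|P(t)\Delta\|_F\,\mathrm dt,\qquad\sup_t\|D(t)\|\le C\|\Delta\|.$$
The difference $K_\Theta-K_\star=-\Delta_B^\top P-B_\star^\top D$ has $p$ rows. Hence $\int\|K_\Theta-K_\star\|_F^2$ is bounded both by $C\int\|P\Delta\|_F^2$ and by $Cp\|\Delta\|^2$.

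For the lift, Assumption 3 gives $|Q\Delta_Bv_j|\ge|QB_\star v_j|-|QBv_j|\ge\gamma-\sigma_j$. Thus
$$\|N_\Theta\|_F^2\le\|Q\Delta_B\|_F^2\le\min\{\|Q\Delta\|_F^2,\ p\|\Delta\|^2\}.$$
Finally, $\operatorname{tr}(\Delta^\top H_\Theta\Delta)=\|Q\Delta\|_F^2+\int\|P\Delta\|_F^2$. ∎

## 4.3 Main Upper Bound

**Theorem 1** (Square-root regret). *Under Assumptions 1–3, the following hold for every $M\ge1$.*

*(i) CAMBL satisfies*
$$\mathbb E[R_{2M}-R_M]\le Cs\sqrt{dk}\log d,\qquad\mathbb ER_M\le Cs\sqrt{dk}\,\log d\,\log2M.$$

*(ii) The dense variant satisfies $\mathbb E[R_{2M}-R_M]\le Cdk$ and $\mathbb ER_M\le Cdk\log2M$.*

*Proof.* The first episode costs at most $Cp$, and the episodes $M+1,\dots,2M$ meet at most two batches. It suffices to bound the expected regret of one batch $n+1,\dots,2n$.

We use two observations. First, $\Pi$ returns a nearest point of the ball $\{\|\Theta\|\le L\}$ in operator norm. By (3.3), on $\mathcal G_n$,
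$$\|\Pi(\hat\Theta_n)-\Theta_\star\|\le2\|\hat\Theta_n-\Theta_\star\|\le C(\|S_n\|+d\lambda_n).\tag{4.3}$$
Second, if $n\ge C_1d$, then $\mathcal G_n^c$ contributes at most $Cpne^{-cn}\le C$ to the batch.

*Part (i).* If $n<C_1s\log d$, the batch costs at most $Cpn\le Cs\sqrt{dk}\log d$ by (3.1). Otherwise Propositions 1 and 2 bound the contribution of $\mathcal E_n$ by $Cs\sqrt{dk}\log d$.

It remains to treat $\mathcal E_n^c$. If $n<C_1d$, its contribution is at most $Cpnd^{-10}\le C$. Now let $n\ge C_1d$. Every $\Theta(W)$ lies within $\sqrt d\rho_n$ of $\hat\Theta_n$. On $\mathcal G_n$, (4.3) therefore gives $\|\Delta_m\|\le C(\|S_n\|+d^{3/2}\lambda_n)$ throughout the batch. By Proposition 2, the batch then costs at most
$$Cd\,\big(n\|S_n\|^2+d^3\log d\big).$$
This variable has $L^2$ norm at most $Cd^5$ by Lemma 2(ii). By Cauchy–Schwarz and Lemma 2(i), the event $\mathcal G_n\cap\mathcal E_n^c$ contributes at most $C$.

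*Part (ii).* If $n<C_1d$, the batch costs at most $Cpd$. Otherwise (4.3) with $\lambda_n=0$ bounds its expected cost by $Cpn\,\mathbb E\|S_n\|^2+C\le Cpd$. Now use $p\le Ck$. ∎

# 5 Lower Bounds

One family of systems (Section 5.1) yields both the bound for all agents (Section 5.2) and the larger bound for SAMBL (Section 5.3). Unless stated otherwise, $s\ge2$ and $k\le d/2$. The constants in Theorems 2 and 3 are absolute.

## 5.1 Populations with External Drivers

Put $b=\lfloor d/(2k)\rfloor\ge d/(4k)$ and $d'=d-bk\ge d/2$. The first $bk$ coordinates are *units*, split into blocks $I_1,\dots,I_k$ of size $b$. The last $d'$ coordinates are *drivers* $\xi=E^\top x$, where $E\in\mathbb R^{d\times d'}$ selects them. Take $p=k$ and
$$B_\star=\frac1{\sqrt b}[\mathbf 1_{I_1}\ \cdots\ \mathbf 1_{I_k}],\qquad Q=B_\star B_\star^\top,\qquad A_\star=\Gamma E^\top.\tag{5.1}$$
The matrix $\Gamma\in\mathbb R^{d\times d'}$ has zero driver rows, at most $s-1$ nonzeros in each unit row, and $\|\Gamma\|_F\le1$. Thus each block receives one common input, and its aggregate is penalised. Assumptions 1–3 hold with $L=2$ and $\gamma=1$.

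The drivers are Brownian motions with $\xi(t)\sim\mathcal N(0,(1+t)I)$. Put $y=B_\star^\top x$ and $\Xi=B_\star^\top\Gamma$. Then $\mathrm dy=(\Xi\xi+u)\,\mathrm dt+B_\star^\top\mathrm dw$. Substituting
$$x^\top P_\star x=a|y|^2+2h\,y^\top\Xi\xi+\tilde h\,|\Xi\xi|^2$$
into (2.2) gives $-\dot a=1-a^2$, $-\dot h=a(1-h)$ and $-\dot{\tilde h}=2h-h^2$. Therefore
$$K_\star(t)x=-a(t)y-h(t)\Xi\xi,\qquad a(t)=\tanh(1-t),\qquad h(t)=1-\operatorname{sech}(1-t).\tag{5.2}$$
The agent must learn $\Xi$, the matrix of normalised column sums within blocks.

## 5.2 A Lower Bound for All Agents

We first treat the estimation problem with independent noise.

**Lemma 3** (Unresolvable column sums). *For each $\epsilon>0$ there is a prior on matrices $\Gamma$ with zero driver rows, entries in $\{0,\pm\epsilon\}$ and at most $s-1$ nonzeros per row, with the following property. Let $Y$ consist of the unit rows of $\Gamma$ plus independent $\mathcal N(0,(30\epsilon)^2)$ noise in each entry. Then every estimator satisfies*
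$$\mathbb E\|\hat\Xi(Y)-\Xi\|_F^2\ge c\,\epsilon^2\min\{s\sqrt{dk},dk\}.$$

*Proof. Prior.* Put $\ell=\lceil\sqrt b\rceil$, so that $\sqrt b\le\ell\le\min\{b,2\sqrt b\}$. Choose $g=\min\{s-1,\lfloor d'/\ell\rfloor\}$ disjoint groups of $\ell$ columns. For each block $\beta$ and each chosen column $j$, draw a uniform sign $\omega_{\beta j}$. Each row $i\in I_\beta$ picks one column $j$ uniformly from each group and sets $\Gamma_{ij}=\epsilon\,\omega_{\beta j}$. All draws are independent, and all other entries vanish.

There are $kg\ell\ge\frac14\min\{s\sqrt{dk},dk\}$ pairs $(\beta,j)$. We fix one and show that it contributes at least $c\epsilon^2$.

*The entry is large.* We have $\Xi_{\beta j}=\epsilon\,\omega_{\beta j}T/\sqrt b$, where $T\sim\mathrm{Bin}(b,1/\ell)$ has mean $\nu=b/\ell\ge1$. If $\nu\le5$, then $\mathbb P(T<\nu/5)=\mathbb P(T=0)\le e^{-1}$. If $\nu>5$, Chebyshev's inequality bounds the same probability by $5/16$. Hence $|\Xi_{\beta j}|\ge\epsilon/10$ with probability at least $0.63$.

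*Its sign is hidden.* Condition on all other signs. Only the entries in block $\beta$ and in the group of $j$ carry information about $\omega_{\beta j}$. After scaling the noise to unit variance, they form $b$ independent draws from a density $f_\pm$, where $\pm=\omega_{\beta j}$.

Each $f_\pm$ is a uniform mixture of $\ell$ Gaussian densities with identity covariance and means of length $1/30$. The two mixtures differ in one component, $\phi_+$ versus $\phi_-$. By convexity of $1/x$, with $\phi$ ranging over the components of $f_-$,
$$\chi^2(f_+\|f_-)\le\frac1{\ell^2}\max_\phi\int\frac{(\phi_+-\phi_-)^2}\phi\le\frac2{\ell^2}\max_\phi\big(\chi^2(\phi_+\|\phi)+\chi^2(\phi_-\|\phi)\big).$$
Such Gaussians with means $\mu,\mu'$ have divergence $\chi^2=e^{|\mu-\mu'|^2}-1$. The right-hand side is thus at most $4(e^{1/225}-1)/\ell^2<0.02/b$.

The product laws therefore have Kullback–Leibler divergence at most $0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$. Every guess of the sign fails with probability at least $0.45$.

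With probability at least $0.08$, the entry is large and the sign of $\hat\Xi_{\beta j}$ is wrong. The error is then at least $\epsilon/10$. ∎

**Theorem 2** (Minimax lower bound). *Let $s\ge2$, $k\le d/2$ and $M\ge ds$. For every agent, even one that knows $B_\star$, some system (5.1) has*
$$\mathbb E[R_{2M}-R_M]\ge c\min\{s\sqrt{dk},\ dk\}.$$

*Proof. Step 1: inputs carry no information.* Since $A_\star B_\star=0$, the process $x^0(t)=x(t)-B_\star\int_0^tu$ is the uncontrolled state. Its laws over $2M$ episodes are equivalent for all $\Gamma$, by the Cameron–Martin theorem applied conditionally on the drivers.

The closed-loop equation $x=x^0+B_\star\int u$ does not involve $\Gamma$. Its strong solution at $\Gamma=0$ expresses $(x,u)$ as a non-anticipative function of $x^0$ and the seed. By equivalence and pathwise uniqueness, the same function gives the solution for every $\Gamma$. We may therefore regard $x^0$ and the seed as the data.

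*Step 2: reduction to independent noise.* Put $G^\xi=\sum_{m\le2M}\int\xi\xi^\top\mathrm dt$. Apply Lemmas B.2 and B.3 as in (4.1). As $M\ge d$, there is an absolute $C_0\ge1$ such that, with $\bar n=C_0M$, the event $\mathcal H=\{G^\xi\preceq\bar nI\}$ has probability at least $11/12$.

Draw $\Gamma$ from the prior of Lemma 3 with $\epsilon=1/(30\sqrt{\bar n})$. Then $\|\Gamma\|_F^2\le ds\epsilon^2\le1$, as required. The driver paths are independent of $\Gamma$. Condition on driver paths in $\mathcal H$. The unit row $\Gamma_i$ enters the likelihood through
$$\exp\Big(\Gamma_i^\top\zeta_i-\frac12\Gamma_i^\top G^\xi\Gamma_i\Big),\qquad\zeta_i=\sum_{m\le2M}\int\xi\,\mathrm dx_i^0\sim\mathcal N(G^\xi\Gamma_i,G^\xi).$$
Add to the data conditionally independent vectors $\zeta_i'\sim\mathcal N(G'\Gamma_i,G')$, where $G'=\bar nI-G^\xi$. The likelihood of row $i$ becomes $\exp(\bar n\Gamma_i^\top Y_i-\bar n|\Gamma_i|^2/2)$, with
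$$Y_i=(\zeta_i+\zeta_i')/\bar n\sim\mathcal N(\Gamma_i,I/\bar n).$$
So the posterior given all data is the posterior given $Y$ in Lemma 3. Moreover, the law of $(\Gamma,Y)$ does not depend on the driver paths in $\mathcal H$.

*Step 3: from risk to regret.* Let $\Omega=\sum_\beta\mathbb E\operatorname{Cov}(\Xi_\beta\mid Y)$, where $\Xi_\beta$ is row $\beta$ of $\Xi$. This matrix is deterministic, and its trace is the Bayes risk in Lemma 3.

Fix an episode $m\le2M$ and a time $t$. Both $u+ay$ and $\xi$ are functions of the data. By (5.2), averaging over the prior,
$$\mathbb E|u-K_\star x|^2=\mathbb E|u+ay+h\,\Xi\xi|^2\ge h^2\,\mathbb E[\mathbf 1_{\mathcal H}\,\xi^\top\Omega\xi].$$
Gaussian vectors satisfy $\mathbb E(\xi^\top\Omega\xi)^2\le3(\mathbb E\,\xi^\top\Omega\xi)^2$. By Cauchy–Schwarz, $\mathcal H^c$ carries at most half of $\mathbb E\,\xi^\top\Omega\xi=(1+t)\operatorname{tr}\Omega$. Now (2.3) gives
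$$\mathbb E[R_{2M}-R_M]\ge\frac M2\operatorname{tr}\Omega\int_0^1h^2\,\mathrm dt\ge cM\epsilon^2\min\{s\sqrt{dk},dk\}.$$
Since $M\epsilon^2=1/(900C_0)$, some $\Gamma$ in the support of the prior satisfies the claim. ∎

**Corollary 1** (The value of row sparsity). *For $1\le k\le d$, $2\le s\le2d$ and $M\ge ds$,*
$$c\min\{s\sqrt{dk},dk\}\le\mathcal R_M(d,k,s)\le C\min\{s\sqrt{dk}\log d,\ dk\}.$$
*For $2\le s\le\sqrt{dk}$ and $M\ge2d^2$, the dense-to-sparse ratio satisfies*
$$\frac{c\sqrt{dk}}{s\log d}\le\frac{\mathcal R_M(d,k,2d)}{\mathcal R_M(d,k,s)}\le\frac{C\sqrt{dk}}s.$$

*Proof.* Combine Theorems 1 and 2. If $k>d/2$, apply Theorem 2 with $\lfloor d/2\rfloor\ge k/3$ in place of $k$. ∎

The speedup in Kirschstein (2026) compares two guarantees for parameter estimation. For minimax regret, its numerator $d+p$ is replaced by $\sqrt{dk}$.

**Remark** (Full-rank cost). In (5.1), the input does not affect $(I-Q)x$. Replacing $Q$ by $I$ therefore leaves the regret unchanged. Taking $k=\lfloor d/2\rfloor$ shows that the factor $ds$ is necessary for $Q=I$, $p=\lfloor d/2\rfloor$ and $2\le s\le d$.

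**Remark** (The price of an unknown support). Suppose that an agent facing (5.1) is told the support of $\Gamma$. It can fit each row by least squares on its support, using the first $M\ge2s$ episodes of $x^0$. Given the drivers, these estimates are independent and unbiased. The Gram matrix dominates $\sum_m\bar\xi_m\bar\xi_m^\top$, where the episode averages $\bar\xi_m=\int\xi\,\mathrm dt$ are independent $\mathcal N(0,\frac43I)$. The inverse Wishart mean gives $\mathbb E\|\hat\Xi-\Xi\|_F^2\le ks/(M-s)$. Playing (5.2) with $\hat\Xi$ then yields $\mathbb E[R_{2M}-R_M]\le Cks$. For $s\le\sqrt{dk}$, ignorance of the support thus costs a factor of order at least $\sqrt{d/k}$ on this family.

## 5.3 A Lower Bound for SAMBL

SAMBL first runs $m_{\rm explore}\ge0$ episodes with Gaussian inputs drawn independently of the system. Afterwards, episode $n+1$ plays $K_{\hat\Theta_n}$, with $\hat\Theta_n$ given by (3.2). A *tuning* is a deterministic choice of $m_{\rm explore}$, the initial estimate $\hat\Theta_0$ and the penalties $\lambda_n\ge0$. It may depend on $M$ and on the true system.

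Put $s'=\min\{s-1,d'\}$. In (5.1), let every unit row of $\Gamma$ equal $\delta\in(0,1/d]$ in the first $s'$ columns and zero elsewhere. All entries of $\Theta_\star$ are then nonnegative. Write $\Sigma_\star=\Sigma_{\Theta_\star}$, and let $\bar E\in\mathbb R^{q\times d'}$ select the drivers from $z$.

Let $F(\Theta)$ be the excess cost of $K_\Theta$. By (2.3), $F$ is continuous and vanishes only if $K_\Theta=K_\star$. Moreover, $F(\Theta_\star+X)=\mathcal Q(X)+o(\|X\|_F^2)$, where
$$\mathcal Q(X)=\mathbb E\int_0^1|K'[X](t)\,x^\star(t)|^2\,\mathrm dt.$$
Here $K'$ is the derivative of $\Theta\mapsto K_\Theta$ at $\Theta_\star$, and $x^\star$ is the optimal trajectory.

**Lemma 4** (Errors that reach the gain).

*(i) If $\|\theta_i\|_1<\|\theta_{\star,i}\|_1$ for all $i\in I_1$, then $F(\Theta)>0$.*

*(ii) There is an absolute $c_0>0$ such that, for every $\varepsilon>0$ and all $\delta\le\delta_0(d,\varepsilon)$,*
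$$\mathcal Q(X)\ge c_0\|B_\star^\top X\Sigma_\star\bar E\|_F^2-\varepsilon\|X\|_F^2\qquad\text{for all }X.$$

*Proof.* *Part (i).* By (2.2), $\dot K_\Theta(1)=B^\top Q$ and $\ddot K_\Theta(1)=-B^\top(A^\top Q+QA)$. Suppose that $K_\Theta=K_\star$. The first derivatives give $B^\top B_\star=I$. Since $QE=0$, the second derivatives then give $B_\star^\top AE=\Xi$. Consequently,
$$\sum_{i\in I_1}\|\theta_i\|_1\ge\sum_{i\in I_1}\Big(B_{i1}+\sum_{j\le s'}(AE)_{ij}\Big)=\sqrt b+bs'\delta=\sum_{i\in I_1}\|\theta_{\star,i}\|_1,$$
which contradicts the hypothesis.

*Part (ii).* First take $\delta=0$, so that $P_\star=aQ$. The derivative $P'$ in the direction $X=[X_A\ X_B]$ solves
$$-\dot P'=a(X_A^\top Q+QX_A)-a(QP'+P'Q)-a^2Q(X_BB_\star^\top+B_\star X_B^\top)Q.$$
Thus $U=B_\star^\top P'E$ solves $-\dot U=a(B_\star^\top X_AE-U)$ with $U(1)=0$. This gives $K'[X]E=-U=-h\,B_\star^\top X\bar E$.

At $\delta=0$ the drivers are independent of the other coordinates of $z$, so $\Sigma_\star\bar E=\frac32\bar E$. Lemma 1 now gives the inequality with $\varepsilon=0$. Both quadratic forms depend continuously on $\delta$, which proves the claim. ∎

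**Theorem 3** (No tuning repairs SAMBL). *Let $s\ge2$ and $k\le d/2$. For sufficiently small $\delta=\delta(d)>0$, every tuning of SAMBL on this system satisfies*
$$\liminf_{M\to\infty}\frac{\mathbb ER_M}{\log M}\ge c\,d\min\{s,k\}.$$

*Proof.* We may assume that the limit inferior is finite, and let $M\to\infty$ along a sequence attaining it. Choose $n=n(M)$ to minimise $n\,\mathbb Er_{n+1}$ over $\log^2M\le n<M$. Summing the harmonic series gives
$$\mathbb ER_M\ge(1-o(1))\,n\,\mathbb Er_{n+1}\,\log M.$$
It suffices to prove $\liminf n\,\mathbb Er_{n+1}\ge cd\min\{s,k\}$ along some further subsequence.

In an exploration episode, $u-K_\star x$ equals $a(t)y(0)$ plus terms independent of $y(0)$. Such an episode has regret at least $k\int a^2$. Hence $m_{\rm explore}=O(\log M)$, and eventually $r_{n+1}=F(\hat\Theta_n)$.

*Step 1: the design converges.* Couple each episode with the optimal trajectory that has the same initial state and noise. The difference $e=x-x^\star$ solves
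$$\dot e=(A_\star+B_\star K_\star)e+B_\star(u-K_\star x),\qquad e(0)=0.$$
Grönwall's inequality and (2.3) give $\mathbb E\int|z-z^\star|^2\mathrm dt\le C\,\mathbb Er_m$ in episode $m$. Since $\mathbb ER_n/n\le\mathbb ER_M/\log^2M\to0$, the law of large numbers for the optimal trajectories gives $G_n\to\Sigma_\star$ in probability. By Lemma 1, $\Sigma_\star\succeq\kappa I$.

The matrix $\sqrt nS_n$ is the terminal value of a continuous martingale with quadratic covariation $I_d\otimes G_n$. By the martingale central limit theorem, it converges in law to a matrix $S$ with independent $\mathcal N(0,\Sigma_\star)$ rows. Pass to a subsequence on which $\lambda_n\to\lambda_\infty\in[0,\infty]$.

*Step 2: penalties that do not vanish.* Suppose that $\lambda_\infty>0$. Then $\hat\Theta_n\to\Theta^\circ$ in probability, where row $i$ of $\Theta^\circ$ minimises
$$\tfrac12(\theta-\theta_{\star,i})^\top\Sigma_\star(\theta-\theta_{\star,i})+\lambda_\infty\|\theta\|_1.$$
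For $\lambda_\infty=\infty$ this means $\Theta^\circ=0$. A nonzero $\theta_{\star,i}$ is not a minimiser, so $\|\theta_i^\circ\|_1<\|\theta_{\star,i}\|_1$ for every unit row. Lemma 4(i) and Fatou's lemma give $\liminf\mathbb Er_{n+1}\ge F(\Theta^\circ)>0$. Hence $n\,\mathbb Er_{n+1}\to\infty$.

*Step 3: vanishing penalties.* Suppose that $\lambda_\infty=0$. We use the limiting argument of Knight & Fu (2000). Put $\alpha_n=\lambda_n+n^{-1/2}$, and pass to a subsequence with $\lambda_n/\alpha_n\to\tau\in[0,1]$.

By (3.3), $\hat\Theta_n\to\Theta_\star$ in probability. Let $\mathcal S_i$ be the support of row $i$. Near $\theta_{\star,i}$, the penalty is linear in the coordinates in $\mathcal S_i$. With probability tending to one, row $i$ of $(\hat\Theta_n-\Theta_\star)/\alpha_n$ therefore minimises
$$\frac12v^\top G_nv-\frac{(S_nv)_i}{\alpha_n}+\frac{\lambda_n}{\alpha_n}\Big(\sum_{j\in\mathcal S_i}v_j+\sum_{j\notin\mathcal S_i}|v_j|\Big).$$
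The minimiser is continuous in the coefficients wherever the Gram matrix is positive definite. So $(\hat\Theta_n-\Theta_\star)/\alpha_n$ converges in law to a matrix $X$ whose $i$-th row is a function of the $i$-th row of $S$. Its rows are independent, and
$$X\Sigma_\star=(1-\tau)S-\tau Z,\qquad|Z_{ij}|\le1,\qquad Z_{ij}=1\ \text{ for }j\in\mathcal S_i.\tag{5.3}$$
Since $n\alpha_n^2\ge1$, Fatou's lemma gives $\liminf n\,\mathbb Er_{n+1}\ge\mathbb E\,\mathcal Q(X)$.

*Step 4: bias or variance.* For a block $\beta$ and a driver coordinate $j$, the corresponding entry of $B_\star^\top X\Sigma_\star\bar E$ is
$$\frac1{\sqrt b}\sum_{i\in I_\beta}\big((1-\tau)S_{ij}-\tau Z_{ij}\big).$$

- If $\tau\ge1/3$, each of the $ks'$ entries in the full columns has mean $-\tau\sqrt b$. Its second moment is at least $b/9$.
- If $\tau<1/3$, each summand has standard deviation at least $(1-\tau)\sqrt{3/2}-\tau\ge1/3$. By independence, each of the $kd'$ entries has variance at least $1/9$.

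In both cases,
$$\mathbb E\|B_\star^\top X\Sigma_\star\bar E\|_F^2\ge\frac19\min\{kbs',kd'\}\ge\frac{d\min\{s,k\}}{72}.$$
By (5.3) and Lemma 1, $\mathbb E\|X\|_F^2\le C_2d^2$ for an absolute constant $C_2$, uniformly in $\tau$ and $\delta$. Choose $\delta$ from Lemma 4(ii) with $\varepsilon=c_0/(144C_2d^2)$. This choice does not depend on the tuning, and it gives $\mathbb E\,\mathcal Q(X)\ge c_0d\min\{s,k\}/144$. ∎

For $k\le s$, SAMBL gains at most a constant factor on this system over the dense variant in Theorem 1(ii). For all $s\ge2$ and $k\le d/2$, its expected regret on this system is asymptotically at least
$$\frac c{\log d}\min\Big\{\sqrt{\frac dk},\ \frac{\sqrt{dk}}s\Big\}$$
times that of CAMBL. For fixed $s$ and $k$, this factor is of order $\sqrt d/\log d$.

# 6 Conclusion

## 6.1 Summary

Under Assumptions 1–3, with $s\ge2$ and $M\ge ds$, doubling the number of episodes costs $\min\{s\sqrt{dk},dk\}$ in minimax regret, up to a factor $O(\log d)$. The factor $ds$ of Kirschstein (2026) is optimal when $k$ is of order $d$. It can be lowered polynomially when $k$ is small, and no deterministic tuning of SAMBL achieves the smaller rate for fixed $s$ and $k$.

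## 6.2 Limitations

A factor $\log d$ separates our minimax bounds. They concern the worst case over costs and input dimensions, so a particular $Q$, or $p\ll k$, may allow smaller regret. The hard system in Theorem 2 depends on $M$. We have therefore not shown that one fixed system forces cumulative regret $s\sqrt{dk}\log M$.

CAMBL uses continuous observations, exact convex optimisation and knowledge of $s,L,\gamma$. Its constants deteriorate rapidly as $L$ grows. Theorem 3 is asymptotic and does not cover penalties chosen from the data.

## 6.3 Future Work

- **Individual costs.** The rate for a given $Q$ should depend on how its eigenvectors spread over the coordinates, as well as on its spectrum.
- **Sampled observations.** It remains to find how fine a time grid preserves Theorem 1.
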